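\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{EV Charging with Heterogeneous Fleets: Unique Mean Field Equilibrium under Sticky Prices and Its Failure under Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the sticky-price charging game of Bo, Liu and Wang remains well posed when the vehicles have different costs. We consider a compact set of vehicle types with a common charging window, independent noises, strictly convex quadratic running costs, and convex terminal costs with uniformly Lipschitz derivatives. The price is lowered by the past load through a nonnegative, nonincreasing, square integrable kernel. We prove that the mean field equilibrium exists and is unique for every distribution of types, every horizon and every strength of the price feedback. It yields decentralized strategies with Nash error $O(1/N)$, uniformly in the composition of the fleet. Finally, we show that the kernel cannot be assumed merely nonnegative. If the sticky price reacts with a delay, however short, then on suitable horizons a fleet of two types has either no equilibrium or infinitely many.
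\end{abstract}

\section{Introduction}

The electric vehicles (EVs) connected to a grid are not alike. They differ in the cost of fast charging, in how closely their owners wish to hold a preferred charge, and in the penalty for leaving with too little. Yet they all face one price. A decentralized charging scheme must therefore rest on a price forecast that is consistent with the responses of every type of vehicle, and it matters whether such a forecast exists and whether there is only one.

Mean field games (MFGs), introduced by \cite{HMC06} and \cite{LL07}, are the usual setting for this question. Sticky prices were studied in this setting by \cite{WH19} for production, and by \cite{BLW25} for EV charging. In the latter model the price solves $dP_t=\alpha(\beta-Q_t-P_t)dt$, where $Q$ is the average charging rate. Charging thus lowers later prices and encourages more charging.

Uniqueness theorems for MFGs of controls on long horizons mostly rely on monotonicity. \cite{JM26} treat Lasry--Lions monotone and displacement monotone data, and \cite{GM24} require the error in the consistency condition to be a monotone map. \cite{AGM26} obtain a unique equilibrium on every horizon for identical batteries and a price that increases with the load. \cite{LMWZ22} dispense with monotonicity by using a common noise. Otherwise one typically limits the interaction, as in \cite{FGHP21}. In particular, for a trading game with heterogeneous risk aversions, \citet[Proposition 4.1]{CL18} prove existence and uniqueness when the price impact is small. For games with Volterra dynamics, \cite{FMP26} give sufficient conditions for well-posedness and reduce the problem to the absence of nontrivial solutions of a homogeneous game. We make a similar reduction, and our work lies in excluding those solutions.

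The closest work is \cite{BLW25}. All its vehicles have the same cost function, and its equilibrium is constructed under the hypothesis that a certain scalar, $B_1(T)$, does not vanish. With $n$ cost functions this scalar becomes an $n\times n$ determinant. The game has no common noise, and its consistency equation is in general neither monotone nor contractive (Remark \ref{rem:mono}). It is therefore natural to ask: \emph{can a mixture of vehicle types resonate with a sticky price, so that the equilibrium disappears or multiplies?} We have not found this question in the literature. The answer is no, unless the price rule is altered, and an arbitrarily short delay is enough to alter it.

Our contributions are the following three. First, we prove existence and uniqueness of the mean field equilibrium with no restriction on the horizon or on the size of the interaction (Theorem \ref{thm:main}). The types range over a compact set and share the charging window. Running costs are strictly convex quadratics, and terminal costs are convex with uniformly Lipschitz derivatives. The exponential memory of the sticky price may be replaced by any nonnegative, nonincreasing, square integrable kernel. Second, we obtain approximate Nash equilibria with error $O(1/N)$, uniformly over the composition of the fleet (Theorem \ref{thm:nash}); the bound in \cite{BLW25} is $O(1/\sqrt N)$. Third, we show that for every positive delay in the sticky price there are a horizon and a fleet of two types for which existence or uniqueness fails (Theorem \ref{thm:delay}). Identical vehicles with quadratic costs never produce this failure.

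The main step is a positivity theorem for the linearized game (Theorem \ref{thm:pos}), which makes a maximum principle available across types. To prove it we represent the memory of the price by a family of harmonic oscillators. This representation is a classical device of mathematical physics; see \cite{FKM65} and \cite{FS05}. To our knowledge, the positivity theorem and its use for uniqueness are new.

Section \ref{sec:model} describes the model. Section \ref{sec:mfe} proves existence and uniqueness of the equilibrium, and Section \ref{sec:nash} returns to finite fleets. Section \ref{sec:delay} treats delayed prices, and Section \ref{sec:con} concludes. The auxiliary lemma and propositions are proved in the appendices.

\section{The Model and the Equilibrium Strategies}\label{sec:model}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions and carrying independent $\mathbb F$-Brownian motions $W^1,\dots,W^N$. Write $(v,w)=\E\int_0^Tv_tw_t\,dt$ and $\|v\|^2=(v,v)$. The same notation is used in $L^2:=L^2(0,T)$. The admissible set $\mathcal A$ consists of the progressively measurable real processes with $\|v\|<\infty$.

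Vehicle $i$ has a type $\theta_i$ in a compact metric space $\Theta$. It chooses a charging rate $v^i\in\mathcal A$, and its charge satisfies
\begin{equation}\label{eq:X}
dX^i_t=v^i_t\,dt+\sigma_{\theta_i}dW^i_t,\qquad X^i_0=x^0_{\theta_i}.
\end{equation}
With $Q=\frac1N\sum_iv^i$, the price is
\begin{equation}\label{eq:P}
P=P^0-\cK Q,\qquad (\cK f)(t)=(K*f)(t)=\int_0^tK(t-s)f(s)\,ds,
\end{equation}
where $P^0\in C[0,T]$ is given. Vehicle $i$ minimizes
\[
J_i(v^i,\boldsymbol v^{-i})=\E\left[\int_0^T\Big(\frac{\eta_{\theta_i}}2(X^i_t-\kappa_{\theta_i})^2+\frac{c_{\theta_i}}2(v^i_t)^2+P_tv^i_t\Big)dt+\Psi_{\theta_i}(X^i_T)\right].
\]

\noindent\textbf{Assumption} $\boldsymbol{(H_1)}$: The coefficients $c_\theta>0$, $\eta_\theta>0$, $\sigma_\theta\ge0$, $\kappa_\theta$ and $x^0_\theta$ are continuous in $\theta$. Each $\Psi_\theta$ is $C^1$, the map $(\theta,x)\mapsto\Psi'_\theta(x)$ is continuous, and for some $\bar\gamma<\infty$,
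\[
0\le\Psi_\theta'(x)-\Psi_\theta'(y)\le\bar\gamma(x-y)\qquad\text{for all }\theta\in\Theta,\ x\ge y.
\]

\noindent\textbf{Assumption} $\boldsymbol{(H_2)}$: The kernel $K\in L^2$ is nonnegative and nonincreasing.
\medskip

We write $\underline c,\bar c,\underline\eta,\bar\eta$ for the extreme values of $c_\theta$ and $\eta_\theta$, and $\bar K=\int_0^T|K|$. For any $K\in L^2$, the operator $\cK$ is compact on $L^2$, has norm at most $\bar K$, and takes values in $C[0,T]$.

The model of \cite{BLW25} is the case $K(t)=\alpha e^{-\alpha t}$, $P^0(t)=\beta+(p_0-\beta)e^{-\alpha t}$ and $\Psi(x)=\frac\gamma2(x-\zeta)^2$, with $c,\eta,\kappa,\gamma,\zeta$ common to all vehicles. Our assumptions also cover moving averages, permanent impact, and penalties $\frac\gamma2((\zeta-x)^+)^2$ for a shortfall alone.

For a deterministic price $P\in L^2$, let $\bar J_\theta(v;P)$ be the cost above for a vehicle of type $\theta$, driven by an $\mathbb F$-Brownian motion $W$, that takes $P$ as given.

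\begin{proposition}\label{prop:br}
Under $\boldsymbol{(H_1)}$, the cost $\bar J_\theta(\cdot\,;P)$ has a unique minimizer $v^\theta[P]\in\mathcal A$. It is characterized by
\begin{equation}\label{eq:foc}
c_\theta v_t+P(t)+\E\left[\int_t^T\eta_\theta(X_s-\kappa_\theta)\,ds+\Psi'_\theta(X_T)\,\Big|\,\mathcal F_t\right]=0,
\end{equation}
and it is a nonanticipating functional of $W$ alone. The map $\theta\mapsto v^\theta[P]$ is continuous, and
\begin{equation}\label{eq:strong}
\bar J_\theta(v;P)-\bar J_\theta(v^\theta[P];P)\ge\frac{\underline c}2\|v-v^\theta[P]\|^2,\qquad
\|v^\theta[P]-v^\theta[\tilde P]\|\le\frac{\|P-\tilde P\|}{\underline c}.
\end{equation}
\end{proposition}

A \emph{fleet} is a Borel probability measure $\mu$ on $\Theta$. Its mean load at the price $P$ is
\[
Q_\mu[P]=\int_\Theta\E\,v^\theta[P]\,\mu(d\theta)\in L^2.
\]

\begin{definition}
A mean field equilibrium for the fleet $\mu$ is a function $\bar P\in L^2$ such that $\bar P=P^0-\cK Q_\mu[\bar P]$.
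\end{definition}

\begin{definition}
A profile $\hat{\boldsymbol v}\in\mathcal A^N$ is an $\epsilon$-Nash equilibrium if $J_i(v,\hat{\boldsymbol v}^{-i})\ge J_i(\hat v^i,\hat{\boldsymbol v}^{-i})-\epsilon$ for all $i$ and all $v\in\mathcal A$.
\end{definition}

\section{The Mean Field Equilibrium}\label{sec:mfe}

In this section we prove that every fleet has exactly one equilibrium. The argument has four steps.
\begin{enumerate}
\item Express the difference of the loads at two prices as the response of a fleet with quadratic costs.
\item Study the homogeneous consistency equation of that fleet as an initial value problem. Show that, at each time, the price deviation is a combination of the current costates with weights of one sign.
\item Deduce from a maximum principle that the homogeneous equation has only the zero solution.
\item Obtain a bound that is uniform over fleets, and from it existence and uniqueness.
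\end{enumerate}

Let $B=[\underline c,\bar c]\times[\underline\eta,\bar\eta]\times[0,\bar\gamma]$. For $b=(c,\eta,\gamma)\in B$ define
\[
(A_bq)(t)=cq(t)+\eta\int_t^Tx(s)\,ds+\gamma x(T),\qquad x(t)=\int_0^tq(s)\,ds.
\]
This operator is bounded and self-adjoint on $L^2$, and $(A_bq,q)=c\|q\|^2+\eta\|x\|^2+\gamma x(T)^2$. Hence it is invertible, and $b\mapsto A_b^{-1}$ is norm continuous. For a probability measure $\rho$ on $B$, put
\[
M_\rho=\int_BA_b^{-1}\,\rho(db).
\]
The first step is the following proposition.

\begin{proposition}\label{prop:secant}
Assume $\boldsymbol{(H_1)}$. For every fleet $\mu$ and all $P,\tilde P\in L^2$, there is a probability measure $\rho$ on $B$ such that
$Q_\mu[P]-Q_\mu[\tilde P]=-M_\rho(P-\tilde P)$.
\end{proposition}

We are thus led to the equation $u=\cK M_\rho u$, in which $u$ is a reduction of the price. Fix $\rho$ and set
\[
k(b)=\sqrt{\eta/c},\qquad m=\int_Bc^{-1}\rho(db),\qquad \nu(db)=\eta c^{-2}\rho(db),\qquad H=L^2(B,\nu).
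\]
We denote the inner product of $H$ by $\langle\cdot,\cdot\rangle$ and the constant function by $\one$. We also write $k$ for multiplication by $k(b)$. As we shall see, the rescaled costates $\phi(t)\in H$ satisfy
\begin{equation}\label{eq:CP}
\phi''=k^2\phi+u\one,\qquad u=K*\big(mu+\langle\one,\phi\rangle\big),\qquad \phi(0)=\xi,\quad\phi'(0)=0,
\end{equation}
for some $\xi\in H$, together with a condition at time $T$. We first ignore the latter condition.

\begin{proposition}\label{prop:CP}
For every $K\in L^2$ and $\xi\in H$, system \eqref{eq:CP} has a unique solution in $C^2([0,T];H)\times C[0,T]$. It has the form
\[
\phi(t)=\Phi_t\xi,\qquad u(t)=\langle g_t,\xi\rangle,
\]
where $\Phi_t$ is a bounded operator on $H$ and $g_t\in H$. Both depend continuously, in norm, on $K\in L^2$.
\end{proposition}

The second step uses two entire functions of $z$. For $t,r>0$, let
\[
\chi_t(z)=\cosh(t\sqrt z)=\sum_{j\ge0}\frac{t^{2j}z^j}{(2j)!},\qquad
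\vartheta_{t,r}(z)=\frac{\chi_t(z)-\cosh rt}{z-r^2}=\int_0^t\frac{\sinh r(t-s)}r\,\chi_s(z)\,ds.
\]
The last equality holds because both sides solve $y''=r^2y+\chi_t(z)$ in the variable $t$, with zero initial data. We need the following inequalities on the whole real line, including the negative half-line, where $\chi_t$ oscillates.

\begin{lemma}\label{lem:scalar}
Let $t,r>0$ and $\lambda=\dfrac{r^2t^2}{2(\cosh rt-1)}\in(0,1)$. For every $z\in\R$,
\[
\chi_t(z)\ge1+\frac{t^2z}2,\qquad \vartheta_{t,r}(z)>0,\qquad \chi_t(z)>\lambda z\,\vartheta_{t,r}(z).
\]
\end{lemma}

We can now state the positivity theorem.

\begin{theorem}\label{thm:pos}
Assume $\boldsymbol{(H_2)}$. For every $t\in[0,T]$, the operator $\Phi_t$ is self-adjoint, $\Phi_t\ge I$, and the function $\ell_t:=\Phi_t^{-1}g_t$ is nonnegative $\nu$-a.e. Consequently, every solution of \eqref{eq:CP} satisfies
\begin{equation}\label{eq:ell}
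u(t)=\int_B\ell_t(b)\,\phi_b(t)\,\nu(db),\qquad\text{with }\ell_t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
The case $t=0$ and the case $K=0$ are trivial. In the first three steps we replace $\boldsymbol{(H_2)}$ by the assumption that
\begin{equation}\label{eq:trig}
K(t)=\sum_{j=1}^na_j^2\,\frac{\sin\omega_jt}{\omega_j},\qquad\omega_j>0,\quad a=(a_1,\dots,a_n)\ne0.
\end{equation}

\emph{Step 1: a self-adjoint realization.}
Let $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_n)$. On $H\oplus\R^n$, whose inner product we again denote by $\langle\cdot,\cdot\rangle$, define
\begin{equation}\label{eq:HH}
\HH(\phi,y)=\Big(k^2\phi+(a\cdot y)\one,\ -\Lambda^2y+\big(m\,a\cdot y+\langle\one,\phi\rangle\big)a\Big).
\end{equation}
This operator is bounded and self-adjoint. Let $\Pi:H\oplus\R^n\to H$ be the first coordinate map. The curve $(\phi(t),y(t))=\chi_t(\HH)(\xi,0)$ solves $(\phi,y)''=\HH(\phi,y)$ with zero initial velocity. Put $u=a\cdot y$. Then
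\[
y_j(t)=a_j\int_0^t\frac{\sin\omega_j(t-s)}{\omega_j}\big(mu(s)+\langle\one,\phi(s)\rangle\big)ds,
\]
so $(\phi,u)$ solves \eqref{eq:CP}. It follows that
\[
\Phi_t=\Pi\chi_t(\HH)\Pi^*,\qquad g_t=\Pi\chi_t(\HH)(0,a).
\]
Thus $\Phi_t$ is self-adjoint. By the first inequality of Lemma \ref{lem:scalar} and the spectral theorem,
\[
\Phi_t\ge I+\frac{t^2}2\,\Pi\HH\Pi^*=I+\frac{t^2}2k^2\ge I.
\]
Hence $\ell_t$ is well defined, and the nonzero vector $p_t=(-\ell_t,a)$ satisfies
\begin{equation}\label{eq:orth}
\Pi\chi_t(\HH)p_t=-\Phi_t\ell_t+g_t=0.
\end{equation}

\emph{Step 2: a formula for $\ell_t$.}
For $t,r>0$ set
\[
h(t,r)=\big\langle(0,a),\,\vartheta_{t,r}(\HH)p_t\big\rangle .
\]
Fix $t$. The curve $\varphi(s)=\Pi\chi_s(\HH)p_t$ satisfies
\[
\varphi''(s)=k^2\varphi(s)+\big\langle(0,a),\chi_s(\HH)p_t\big\rangle\one,\qquad\varphi(0)=-\ell_t,\quad\varphi'(0)=0.
\]
Moreover $\varphi(t)=0$ by \eqref{eq:orth}. Variation of constants and the integral formula for $\vartheta_{t,r}$ give
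\begin{equation}\label{eq:ellh}
\ell_t(b)\cosh\big(k(b)t\big)=h\big(t,k(b)\big)\qquad\text{for $\nu$-a.e. }b.
\end{equation}

\emph{Step 3: $h$ is positive.}
Suppose that $h(t,r)=0$ for some $t,r>0$. Omit the indices $t,r$, and write $w=\vartheta(\HH)p=(\psi,y)$. Our supposition says that $a\cdot y=0$. By \eqref{eq:HH}, therefore,
\[
\HH w=\big(k^2\psi,\ -\Lambda^2y+\langle\one,\psi\rangle a\big),\qquad
\langle\HH w,w\rangle=\|k\psi\|_H^2-|\Lambda y|^2 .
\]
The definition of $\vartheta$ gives $\chi(\HH)p=\cosh(rt)\,p+(\HH-r^2)w$. The first coordinate of this vector vanishes by \eqref{eq:orth}, and its second coordinate is
\[
\big(\cosh rt+\langle\one,\psi\rangle\big)a-\Lambda^2y-r^2y.
\]
Using $a\cdot y=0$ once more, we find
\[
\langle\chi(\HH)p,w\rangle=-|\Lambda y|^2-r^2|y|^2.
\]
Take $\lambda$ from Lemma \ref{lem:scalar}, and let $F(z)=\vartheta(z)\big(\chi(z)-\lambda z\vartheta(z)\big)$. Then
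\begin{align*}
\langle F(\HH)p,p\rangle&=\langle\chi(\HH)p,w\rangle-\lambda\langle\HH w,w\rangle\\
&=-(1-\lambda)|\Lambda y|^2-r^2|y|^2-\lambda\|k\psi\|_H^2\ \le\ 0.
\end{align*}
But $F>0$ on $\R$ by Lemma \ref{lem:scalar}, so $F(\HH)$ is positive definite. Since $p\neq0$, this is a contradiction.

Thus, for fixed $r$, the continuous function $t\mapsto h(t,r)$ has no zero in $(0,T]$. As $t\downarrow0$ we have $\ell_t\to0$ and $2t^{-2}\vartheta_{t,r}(\HH)\to I$, so $2t^{-2}h(t,r)\to|a|^2>0$. Hence $h>0$, and \eqref{eq:ellh} gives $\ell_t\ge0$.

\emph{Step 4: general kernels.}
Let $K\ne0$ satisfy $\boldsymbol{(H_2)}$. For each $s>0$, the set $\{K>s\}$ is an interval, possibly empty, with endpoints $0$ and some $t_s$. Therefore, for $\omega>0$,
\[
\int_0^TK(t)\sin\omega t\,dt=\int_0^\infty\frac{1-\cos\omega t_s}\omega\,ds\ge0.
\]
So the nonzero partial sums of the Fourier sine series of $K$ on $(0,T)$ have the form \eqref{eq:trig}, and they converge to $K$ in $L^2$. By Proposition \ref{prop:CP}, the corresponding operators and vectors converge in norm to $\Phi_t$ and $g_t$. Self-adjointness and the bound $\Phi_t\ge I$ pass to the limit. The inverses then converge as well, and $\ell_t$ is a limit in $H$ of nonnegative functions.

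Finally, $u(t)=\langle\Phi_t\ell_t,\xi\rangle=\langle\ell_t,\phi(t)\rangle$, which is \eqref{eq:ell}.
\end{proof}

We now bring back the terminal condition. The idea is that the spread between the largest and the smallest costate cannot attain a positive maximum. When these two costates have opposite signs, the common price cancels from their difference. When they do not, Theorem \ref{thm:pos} supplies the sign of the price term.

\begin{theorem}\label{thm:lin}
Assume $\boldsymbol{(H_2)}$. For every probability measure $\rho$ on $B$ and every $s\in[0,1]$, the operator $I-s\cK M_\rho$ is invertible on $L^2$. Moreover,
\[
C_*:=\sup_{\rho,\,s}\big\|(I-s\cK M_\rho)^{-1}\big\|<\infty .
\]
\end{theorem}

\begin{proof}
The kernel $sK$ also satisfies $\boldsymbol{(H_2)}$, and $\cK M_\rho$ is compact. By the Fredholm alternative, invertibility follows once we show that $u=\cK M_\rho u$ forces $u=0$.

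Such a function $u$ is continuous. For each $b=(c,\eta,\gamma)\in B$, whether or not $b$ lies in the support of $\rho$, define
\[
q_b=A_b^{-1}u,\qquad x_b(t)=\int_0^tq_b(s)\,ds,\qquad \phi_b(t)=-c\int_t^Tx_b(s)\,ds-\frac{c\gamma}\eta\,x_b(T).
\]
Then $\phi_b'=cx_b$, and the equation $A_bq_b=u$ reads $cq_b=k(b)^2\phi_b+u$. Hence
\begin{equation}\label{eq:bvp}
\phi_b''=k(b)^2\phi_b+u,\qquad\phi_b'(0)=0,\qquad\eta\phi_b(T)+\gamma\phi_b'(T)=0.
\end{equation}
The functions $\phi_b(t)$, $\phi'_b(t)$ and $\phi''_b(t)$ are jointly continuous in $(b,t)$. Also $M_\rho u=mu+\langle\one,\phi\rangle$. Thus $(\phi,u)$ solves \eqref{eq:CP}, and \eqref{eq:ell} holds.

Let $\mathcal G=\{\phi_b:b\in B\}\cup\{0\}$. By compactness, $f(t)-g(t)$ attains a maximum over $f,g\in\mathcal G$ and $t\in[0,T]$, say at $(f,g,t_*)$. Suppose that this maximum is positive. The numbers $f(t_*)\ge0$ and $g(t_*)\le0$ are the largest and the smallest values taken at $t_*$ by members of $\mathcal G$. If one of them is zero, we take the corresponding member to be the zero function. We claim that $D=f-g$ satisfies $D''(t_*)>0$. There are three cases.
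\begin{itemize}
\item If $f=\phi_b$ and $g=\phi_{b'}$ with $f(t_*)>0>g(t_*)$, then
$D''(t_*)=k(b)^2f(t_*)-k(b')^2g(t_*)>0$.
\item If $g\equiv0$, then every $\phi_b(t_*)$ is nonnegative, so $u(t_*)\ge0$ by \eqref{eq:ell}. Writing $f=\phi_b$, we get $D''(t_*)=k(b)^2f(t_*)+u(t_*)>0$.
\item If $f\equiv0$, the same argument applies with all signs reversed.
\end{itemize}
If $t_*<T$, then $D'(t_*)=0$: at $t_*=0$ by \eqref{eq:bvp}, and otherwise by maximality. So $D$ is larger just to the right of $t_*$. If $t_*=T$, the terminal condition in \eqref{eq:bvp} gives $f'(T)\le0\le g'(T)$. So $D'(T)\le0$, and $D$ is larger just to the left of $T$. Both conclusions contradict maximality. Therefore every $\phi_b$ vanishes, and $u=0$ by \eqref{eq:bvp}.

It remains to bound the inverses. By a partition of unity on $B$, the norm continuous map $b\mapsto A_b^{-1}$ is a uniform limit of finite sums of fixed operators multiplied by continuous scalar functions. Hence $\rho\mapsto M_\rho$ is continuous from the weak topology to the norm topology. The probability measures on $B$ form a weakly compact set, and inversion is continuous, so $C_*<\infty$.
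\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Assume $\boldsymbol{(H_1)}$ and $\boldsymbol{(H_2)}$. Every fleet $\mu$ has exactly one mean field equilibrium $\bar P_\mu$. It is continuous in time, and
\begin{equation}\label{eq:resid}
\|P-\bar P_\mu\|\le C_*\big\|P-P^0+\cK Q_\mu[P]\big\|\qquad\text{for all }P\in L^2,
\end{equation}
where $C_*$ does not depend on $\mu$ or $P^0$.
\end{theorem}

\begin{proof}
We use Schaefer's theorem \citep[Section 9.2.2]{Evans}: a continuous compact map $\mathcal T$ of a Banach space into itself has a fixed point if the solutions of $P=s\mathcal T(P)$, $s\in[0,1]$, form a bounded set.

By \eqref{eq:strong}, the map $\mathcal T(P)=P^0-\cK Q_\mu[P]$ is continuous and compact on $L^2$. Let $P=s\mathcal T(P)$. Proposition \ref{prop:secant} gives $Q_\mu[P]=Q_\mu[0]-M_\rho P$ for some $\rho$, so
\[
(I-s\cK M_\rho)P=s\big(P^0-\cK Q_\mu[0]\big).
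\]
By Theorem \ref{thm:lin}, $\|P\|\le C_*\|P^0-\cK Q_\mu[0]\|$. Hence an equilibrium $\bar P_\mu$ exists. It is continuous because $\cK$ takes values in $C[0,T]$.

For any $P\in L^2$, Proposition \ref{prop:secant} provides a measure $\rho$ such that
\[
P-P^0+\cK Q_\mu[P]=(I-\cK M_\rho)(P-\bar P_\mu).
\]
This proves \eqref{eq:resid}, and \eqref{eq:resid} implies uniqueness.
\end{proof}

\begin{remark}\label{rem:mono}
Theorem \ref{thm:main} covers games that are neither monotone nor contractive. Let $K\neq0$, and take one type with quadratic costs and parameters $\varepsilon b$. Put $u=\varepsilon A_b1$, where $1$ is the constant function on $[0,T]$. Then
\[
\big((I-\cK A_{\varepsilon b}^{-1})u,u\big)=\varepsilon^2\|A_b1\|^2-\varepsilon(\cK1,A_b1),
\]
which is negative for small $\varepsilon>0$. In particular $\|\cK A_{\varepsilon b}^{-1}\|>1$.
\end{remark}

\begin{remark}
Assumption $\boldsymbol{(H_2)}$ was used only to approximate $K$ by kernels of the form \eqref{eq:trig}. The results of this section and the next therefore hold for every $K$ in the closed convex cone of $L^2$ generated by the functions $\sin\omega t$, $\omega>0$.
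\end{remark}

\section{Approximate Nash Equilibria}\label{sec:nash}

We return to $N$ vehicles with types $\theta_1,\dots,\theta_N$, and let $\mu_N=\frac1N\sum_i\delta_{\theta_i}$. Since $C_*$ does not depend on the fleet, no convergence of $\mu_N$ is needed. Put
\[
R_0=\max_{\theta\in\Theta}\|v^\theta[0]\|,\qquad R=R_0+\frac{C_*}{\underline c}\big(\|P^0\|+\bar KR_0\big).
\]
By \eqref{eq:resid} with $P=0$, and by \eqref{eq:strong}, we have $\|v^\theta[\bar P_\mu]\|\le R$ for all $\theta$ and $\mu$.

\begin{theorem}\label{thm:nash}
Assume $\boldsymbol{(H_1)}$ and $\boldsymbol{(H_2)}$, and let $N\ge4\bar K/\underline c$. Let $\hat v^i$ be the control $v^{\theta_i}[\bar P_{\mu_N}]$ driven by $W^i$. Then $\hat{\boldsymbol v}$ is an $\epsilon_N$-Nash equilibrium with
\[
\epsilon_N=\frac{4\bar K^2R^2}{\underline c\,N}.
\]
\end{theorem}

\begin{proof}
Write $\bar P=\bar P_{\mu_N}$ and $Z=\frac1N\sum_j(\hat v^j-\E\hat v^j)$. The controls $\hat v^j$ are independent, so $\|Z\|\le R/\sqrt N$. If vehicle $i$ uses $v=\hat v^i+w$, the price \eqref{eq:P} equals $\bar P-\cK Z-\cK w/N$. Therefore, by \eqref{eq:strong},
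\begin{align*}
J_i(v,\hat{\boldsymbol v}^{-i})-J_i(\hat v^i,\hat{\boldsymbol v}^{-i})
&=\bar J_{\theta_i}(v;\bar P)-\bar J_{\theta_i}(\hat v^i;\bar P)-(\cK Z,w)-\frac1N(\cK w,\hat v^i+w)\\
&\ge\Big(\frac{\underline c}2-\frac{\bar K}N\Big)\|w\|^2-\bar KR\Big(\frac1{\sqrt N}+\frac1N\Big)\|w\|\\
&\ge\frac{\underline c}4\|w\|^2-\frac{2\bar KR}{\sqrt N}\|w\|\ \ge\ -\frac{4\bar K^2R^2}{\underline c\,N}.\qedhere
\end{align*}
\end{proof}

\section{Delayed Prices}\label{sec:delay}

In this section the load reaches the price only after a delay $\delta>0$:
\[
dP_t=\alpha(\beta-Q_{t-\delta}-P_t)\,dt,\qquad P_0=p_0,
\]
where $\alpha>0$ and $Q_t=0$ for $t<0$. This is \eqref{eq:P} with
\begin{equation}\label{eq:Kd}
K(t)=\alpha e^{-\alpha(t-\delta)}1_{\{t\ge\delta\}},
\end{equation}
which is nonnegative but not nonincreasing. We consider two equally frequent types $i=1,2$, with arbitrary volatilities and
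\begin{equation}\label{eq:two}
c_i=c,\qquad\eta_i=cz_i,\qquad(z_1,z_2)=(1,2),\qquad\kappa_i=x^0_i=0,\qquad\Psi_i(x)=\frac{\eta_i}2(x-\zeta_i)^2.
\end{equation}

\begin{theorem}\label{thm:delay}
For all $\alpha,\delta>0$ there is $\tau_0\in(0,\delta]$ with the following property. For each $T\in(\delta,\delta+\tau_0)$ there are $c>0$ and a line in $\R^2$ such that the game \eqref{eq:Kd}--\eqref{eq:two} has infinitely many mean field equilibria when $(\zeta_1,\zeta_2)$ lies on the line, and none otherwise.
\end{theorem}

\begin{proof}
Given $P$, let $x_i(t)$ be the mean optimal charge of type $i$. Set $u=-P$ and
\[
\phi_i(t)=-c\int_t^Tx_i(s)\,ds-c\big(x_i(T)-\zeta_i\big).
\]
The expectation of \eqref{eq:foc} is a linear equation with the invertible operator $A_{(c,\eta_i,\eta_i)}$, so it determines $x_i$. It follows that equilibria correspond one-to-one to solutions of
\[
\phi_i''=z_i\phi_i+u,\qquad\phi_i'(0)=0,\qquad u=-P^0+K*\Big(\frac uc+\sum_{j=1}^2\frac{z_j}{2c}\phi_j\Big)
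\]
that satisfy $\phi_i(T)+\phi_i'(T)=c\zeta_i$. As in Proposition \ref{prop:CP}, the displayed system has exactly one solution for each $\xi=\phi(0)\in\R^2$. The terminal condition thus takes the form
\begin{equation}\label{eq:shoot}
S\xi+d=c\,(\zeta_1,\zeta_2)^\top .
\end{equation}
Here $d$ does not depend on $\xi$ or $\zeta$, and $S\xi$ is the value of $\phi(T)+\phi'(T)$ when $P^0=0$.

We compute $S$ for $T=\delta+\tau\le2\delta$. When $P^0=0$, we have $u=0$ and $\phi_j(t)=\xi_j\chi_t(z_j)$ on $[0,\delta]$. These values determine $u$ on all of $[0,T]$, because $K$ vanishes on $[0,\delta)$. Variation of constants gives
\[
\phi_i(t)=\xi_i\chi_t(z_i)+\sum_{j=1}^2\frac{z_j\xi_j}{2c}(K*e_{ij})(t),\qquad
e_{ij}(s)=\sum_{p,q\ge0}z_i^pz_j^q\,\frac{s^{2(p+q+1)}}{(2(p+q+1))!}.
\]
Consequently,
\[
S=S_0+\frac1{2c}\,L\operatorname{diag}(z_1,z_2),\qquad L_{ij}=\sum_{p,q\ge0}l_{p+q+1}\,z_i^pz_j^q,
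\]
where $S_0$ is diagonal with positive diagonal entries, neither $S_0$ nor $L$ depends on $c$, and
\[
l_n=\int_0^\tau\alpha e^{-\alpha(\tau-s)}\Big(\frac{s^{2n}}{(2n)!}+\frac{s^{2n-1}}{(2n-1)!}\Big)ds
=\frac{\alpha\tau^{2n}}{(2n)!}\big(1+O(\tau)\big),
\]
uniformly in $n\ge1$ as $\tau\downarrow0$. Since $(z_1,z_2)=(1,2)$,
\[
L_{11}=l_1+O(\tau^4),\qquad L_{12}-L_{11}=l_2+O(\tau^6),\qquad L_{22}-2L_{12}+L_{11}=l_3+O(\tau^8).
\]
The matrix $L$ is symmetric, so
\begin{align*}
\det L&=L_{11}(L_{22}-2L_{12}+L_{11})-(L_{12}-L_{11})^2\\
&=\alpha^2\tau^8\Big(\frac1{2!\,6!}-\frac1{(4!)^2}\Big)+O(\tau^9)=-\frac{\alpha^2\tau^8}{960}+O(\tau^9).
\end{align*}
Choose $\tau_0\le\delta$ so that $\det L<0$ for $0<\tau<\tau_0$. For such $\tau$, we have $\det S\to-\infty$ as $c\downarrow0$, and $\det S\to\det S_0>0$ as $c\to\infty$. Hence $\det S=0$ for some $c>0$. The entries of $S$ are positive, so its rank is then one. The assertion follows from \eqref{eq:shoot}.
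\end{proof}

\begin{remark}
The failure needs both the delay and the second type. Without the delay it is excluded by Theorem \ref{thm:main}. For a single type with quadratic costs and any kernel $K\ge0$, the Picard iterates of \eqref{eq:CP} with $\xi=1$ are nonnegative. Then $\eta\phi(T)+\gamma\phi'(T)\ge\eta>0$, so the scalar analogue of \eqref{eq:shoot} is uniquely solvable. Theorem \ref{thm:delay} shows that this elementary argument, which uses only the sign of $K$, has no extension to mixed fleets.
\end{remark}

\section{Conclusion}\label{sec:con}

Under $\boldsymbol{(H_1)}$, a price that is lowered by the past load through a nonnegative, nonincreasing memory admits exactly one mean field equilibrium for every fleet and every horizon. The resulting decentralized strategies have Nash error $O(1/N)$. The shape of the memory matters: after any positive delay, two types can suffice to destroy existence or uniqueness. Our proof uses the common charging window and the quadratic form of the running costs. We leave open what happens with individual arrival and departure times, or with bounds on the charging rate.

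\appendix

\section{Proof of the Auxiliary Lemma}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Since $\chi_t(z)=\chi_1(t^2z)$ and $\vartheta_{t,r}(z)=t^2\vartheta_{1,rt}(t^2z)$, we may assume $t=1$. We omit the indices. The inequality $\cosh r-1>r^2/2$ gives $\lambda\in(0,1)$.

Let $z\ge0$. The first two inequalities follow from the series for $\chi$ and from
\[
\vartheta(z)=\sum_{i,j\ge0}\frac{z^ir^{2j}}{(2i+2j+2)!}.
\]
We have $(2i+2j+2)!/(2j+2)!\ge(2i+2)!/2$, because the left side is a product of $2i$ consecutive integers, none smaller than $3$. Also $\vartheta(0)=\sum_jr^{2j}/(2j+2)!=1/(2\lambda)$. Hence
\[
\lambda z\vartheta(z)\le2\lambda\vartheta(0)\sum_{i\ge0}\frac{z^{i+1}}{(2i+2)!}=\chi(z)-1<\chi(z).
\]

Now let $z=-\omega^2$ with $\omega>0$. Then $\chi(z)=\cos\omega\ge1-\omega^2/2$, and
\[
\vartheta(z)=\frac{\cosh r-\cos\omega}{r^2+\omega^2}>0,\qquad
\chi(z)-\lambda z\vartheta(z)=\cos\omega+\lambda\,\frac{\cosh r-\cos\omega}{1+r^2/\omega^2}.
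\]
The last expression is positive if $\cos\omega\ge0$. If $\cos\omega<0$, then $\omega>\pi/2$, and the expression is at least
\[
|\cos\omega|\left(\frac{\lambda(\cosh r+1)}{1+4r^2/\pi^2}-1\right).
\]
To see that this is positive, put $y=r/2$. Comparing power series, with $(2j+1)!\ge6^jj!$, gives $\sinh y\le ye^{y^2/6}$. Therefore
\[
\lambda(\cosh r+1)=2y^2\coth^2y=2y^2+\frac{2y^2}{\sinh^2y}\ge2y^2+e^{-y^2/3}\ge1+\frac53y^2=1+\frac5{12}r^2.
\]
Since $5\pi^2>48$, the right side exceeds $1+4r^2/\pi^2$.
\end{proof}

\section{Proofs of the Auxiliary Propositions}

\begin{proof}[Proof of Proposition \ref{prop:br}]
The functional $\bar J_\theta(\cdot\,;P)$ is continuous, differentiable and $c_\theta$-strongly convex on the Hilbert space $\mathcal A$. Its gradient is the left side of \eqref{eq:foc}. This gives the unique minimizer, its characterization, the first inequality in \eqref{eq:strong}, and
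\begin{equation}\label{eq:grad}
\|v-v^\theta[P]\|\le\underline c^{-1}\|\nabla\bar J_\theta(v;P)\|,\qquad v\in\mathcal A.
\end{equation}
The same reasoning applies in the completed filtration of $W$. Since $W$ is an $\mathbb F$-Brownian motion, an integrable functional of $W$ has the same conditional expectations in both filtrations. So the minimizer in the smaller filtration satisfies \eqref{eq:foc} and equals $v^\theta[P]$.

At $v=v^\theta[\tilde P]$, the gradient in \eqref{eq:grad} is $P-\tilde P$. This proves the second inequality in \eqref{eq:strong}. At $v=v^{\theta_0}[P]$, the gradient tends to zero as $\theta\to\theta_0$, by $\boldsymbol{(H_1)}$ and dominated convergence. This proves continuity in $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:secant}]
Fix $\theta$ and omit it from the notation. Let $X$ and $\tilde X$ be the optimal charges at the prices $P$ and $\tilde P$, driven by the same Brownian motion. Write $\Delta P=P-\tilde P$, $\Delta X=X-\tilde X$ and $\Delta v=v[P]-v[\tilde P]$. By $\boldsymbol{(H_1)}$, we have $\Psi'(X_T)-\Psi'(\tilde X_T)=\Gamma\Delta X_T$ for a random variable $\Gamma\in[0,\bar\gamma]$. Subtracting the two versions of \eqref{eq:foc} gives
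\begin{equation}\label{eq:diff}
c\,\Delta v_t+\Delta P(t)+\E\left[\eta\int_t^T\Delta X_s\,ds+\Gamma\Delta X_T\,\Big|\,\mathcal F_t\right]=0.
\end{equation}

We claim that $\Delta X_T\ge0$ a.s.\ or $\Delta X_T\le0$ a.s. Let $y$ be the deterministic solution of the backward linear equation
\[
cy'(t)+\Delta P(t)+\eta\int_t^Ty(s)\,ds=0,\qquad y(T)=0.
\]
The process $Y=\Delta X-y$ is absolutely continuous, $Y_0$ is deterministic, $Y_T=\Delta X_T$, and
\[
cY'_t+\E\left[\eta\int_t^TY_s\,ds+\Gamma Y_T\,\Big|\,\mathcal F_t\right]=0.
\]
This is the first-order condition for minimizing the strictly convex functional
\[
\E\left[\int_0^T\big(c(Y'_t)^2+\eta Y_t^2\big)dt+\Gamma Y_T^2\right]
\]
over processes with the given initial value and with derivative in $\mathcal A$. So $Y$ is its unique minimizer. Stopping $Y$ at its first zero does not increase the functional, and hence does not change $Y$. Thus $Y$ never changes sign, which proves the claim.

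Define $\gamma_\theta=\E[\Gamma\Delta X_T]/\E[\Delta X_T]$ if the denominator is nonzero, and $\gamma_\theta=0$ otherwise. By the claim, $\gamma_\theta\in[0,\bar\gamma]$, and $\E[\Gamma\Delta X_T]=\gamma_\theta\E[\Delta X_T]$ in both cases. The numerator and the denominator are continuous in $\theta$ by Proposition \ref{prop:br}, so $\theta\mapsto\gamma_\theta$ is Borel measurable. Taking expectations in \eqref{eq:diff} gives
\[
\E\,\Delta v=-A_{b(\theta)}^{-1}\Delta P,\qquad b(\theta)=(c_\theta,\eta_\theta,\gamma_\theta).
\]
Integrate with respect to $\mu$, and let $\rho$ be the image of $\mu$ under $\theta\mapsto b(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CP}]
The equation for $\phi$, with its initial conditions, is equivalent to
\begin{equation}\label{eq:duh}
\phi(t)=\cosh(kt)\xi+\int_0^tk^{-1}\sinh\big(k(t-s)\big)\one\,u(s)\,ds.
\end{equation}
Substituting this into the equation for $u$ gives $u=G*u+K*f_\xi$, where
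\[
G=mK+K*\big\langle\one,k^{-1}\sinh(k\,\cdot)\one\big\rangle,\qquad f_\xi(t)=\langle\one,\cosh(kt)\xi\rangle.
\]
In the equivalent norm $\sup_te^{-rt}|u(t)|$ on $C[0,T]$, convolution with $G$ has norm at most $\int_0^Te^{-rt}|G(t)|\,dt$. This is less than one for large $r$. Hence $u\mapsto u-G*u$ is invertible on $C[0,T]$, and its inverse depends continuously on $K\in L^2$. It follows that $\xi\mapsto u$ is a bounded linear map from $H$ to $C[0,T]$ which depends continuously on $K$ in operator norm. The remaining assertions follow from \eqref{eq:duh}.
\end{proof}

\end{document}
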